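\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Mo}{M_{\rm o}}
\newcommand{\Me}{M_{\rm e}}
\newcommand{\vs}{\varsigma}
\newcommand{\ve}{\varepsilon}
\numberwithin{equation}{section}

\title{The Generalization Gap of Gradient Descent for Shallow\\ Neural Networks: Exponential Growth and a Sharp Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
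\maketitle

\begin{abstract}
Stability analysis bounds the generalization gap of gradient descent (GD) on a shallow network by $O(\eta T/n)$, provided that the width $m$ is large compared with the training time $\eta T$. We determine what happens when it is not. For $\tanh$ networks, the worst-case gap grows exponentially in $\eta T/\sqrt m$, at a rate that we identify, until it meets the uniform convergence bound $\sqrt{\eta T/n}$ up to logarithms. The same transition occurs without any adversarial choice. For Gaussian weights, zero biases, high-dimensional spherical inputs and random labels, we prove an asymptotically exact formula for the gap. It is exponential in $\eta T/m$ and also reaches $\sqrt{\eta T/n}$ up to logarithms. In both settings, reducing the width by a polylogarithmic factor multiplies the gap by a power of $n$. Finally, on noiseless data the worst-case test risk after long training is $\eta T/(nm)$ up to logarithms, so no width removes the need for early stopping.
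\end{abstract}

\section{Introduction}

A basic question about neural networks is whether width helps generalization or only makes it easier to analyze. Algorithmic stability suggests that it helps. Richards and Kuzborskij~\cite{rk} observed that the negative curvature of the empirical risk of a shallow neural network (SNN) with $m$ hidden nodes is $O(1/\sqrt m)$. A wide network therefore reacts to the replacement of one example much as a convex model does. Lei, Jin and Ying~\cite{ljy} refined this argument. For $T$ steps of gradient descent (GD) with step size $\eta$ on $n\ge\eta T$ examples, they bounded the generalization gap by $O(\eta T/n)$ when $m\gtrsim(\eta T)^2+(\eta T)^5/n^2$, and obtained excess risk bounds when $m\gtrsim(\eta T)^3$. They asked whether the width requirement can be made independent of $T$, and whether early stopping can be avoided on noiseless data.

These results leave the role of width undecided. For narrower networks the stability bound picks up an exponential factor, but an unstable algorithm need not have a large gap: it may move far in directions unrelated to the noise in the sample. Uniform convergence gives a bound of about $\sqrt{\eta T/n}$ at every width. At the usual stopping time $\eta T\asymp\sqrt n$, the truth could thus lie anywhere between $n^{-1/2}$ and $n^{-1/4}$. This leads to the following question.

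\begin{quote}
\centering\emph{How does the generalization gap of GD actually depend on the width, and is this dependence present under a standard initialization?}
\end{quote}

We answer it for $\tanh$ networks. Write $\tau=\eta T$. Our contributions are as follows.

\begin{enumerate}[1.]
\item We determine the worst-case gap under the assumptions of \cite{rk,ljy}. It is of order $\tau/n$ for $m\gtrsim\tau^2$ and, up to logarithms, of order $\sqrt{\tau/n}$ for $m\le c\tau^2/\log^2n$. In between, it grows exponentially in $\tau/\sqrt m$ at the exact rate $\max|\tanh''|$. Hence stability and uniform convergence are each tight on their side of the transition.

\item We prove that exponential growth also occurs for Gaussian weights, zero biases, inputs uniform on a high-dimensional sphere and random labels. The gap is asymptotic to
\[
\frac{c_1\tau}{n}+\frac{c_2\,m}{\lambda n}\big(e^{\lambda\tau/m}-1\big)
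\]
with explicit $c_1,c_2,\lambda>0$, until it is within a polylogarithmic factor of $\sqrt{\tau/n}$. The cause is a symmetry breaking of the biases, whose direction is selected by the sample. To our knowledge, this is the first proof that the exponential factor in nonconvex stability bounds appears in the generalization gap of a network with standard initialization.

\item We determine the cost of long training on noiseless data. For $m\ge n$ and $n\le\tau\le nm$, the worst-case test risk is $(1+\tau/m)/n$ up to logarithms.
\end{enumerate}

In particular, under the assumptions of \cite{ljy}, the bound $O(\tau/n)$ cannot hold with a width requirement independent of $T$, and early stopping cannot be dropped. Section~\ref{sec:work} discusses related work and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} states the results, Section~\ref{sec:idea} explains the proofs, and Section~\ref{sec:conc} concludes. Complete proofs are in the appendix.

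\section{Related Work}\label{sec:work}

\noindent\textbf{Stability and generalization}. Stability bounds go back to \cite{be} and were developed for gradient methods in \cite{hrs,ly}. For nonconvex losses they grow exponentially in $\tau$ \cite{hrs}, and Richards and Rabbat~\cite{rr} showed that the rate can be taken proportional to the negative curvature. Our stability upper bound is of this known type; we reprove it to obtain the exact rate with no condition on $m$. Lower bounds on stability for constructed losses appear in \cite{zhang}, but a lower bound on stability does not imply one on the gap. Lower bounds on the generalization of GD are known for constructed nonsmooth convex losses \cite{akl}. For linear models, the growth of the gap with training time is classical \cite{wvj}. Our formula is an analogue of that expression with negative curvature, and the difficulty is to justify it after a polynomially large amplification.

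\smallskip
\noindent\textbf{Generalization analysis of neural networks}. The stability approach of \cite{rk,ljy} has been extended to other scalings and to three layers \cite{wang}, and to classification at small width \cite{tt}. Kernel arguments give optimal rates for sufficiently wide networks \cite{nm,zhou}. These are sufficient conditions and do not describe the gap below the required width. Boix-Adser\`a and Littwin~\cite{bl} showed that the tangent approximation is valid for $\tau\ll\sqrt m$, and that their condition is tight for general models. Their result concerns training dynamics. Daniely and Granot~\cite{dg} proved that networks within distance $R$ of an arbitrary initialization have sample complexity $\widetilde O(R^2/\epsilon^2)$; see also \cite{lx}. This is the origin of our upper bound $\sqrt{\tau/n}$. Using dynamical mean-field theory, Montanari and Urbani~\cite{mu} found overfitting on a time scale that grows with the width. There it is driven by the outer layer, which is fixed here.

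\section{Problem Setup}\label{sec:setup}

Let $S=\{z_i=(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution $P$. For $\W=(w_1,\dots,w_m)$ and fixed signs $a_k$, consider
\[
f_\W(x)=\frac1{\sqrt m}\sum_{k=1}^ma_k\sigma(\langle w_k,x\rangle),\qquad\sigma=\tanh,\qquad\kappa:=\max|\sigma''|=\frac4{3\sqrt3}.
\]
The loss is $\ell(\W;z)=\frac12(f_\W(x)-y)^2$. Its mean under $P$ is $L(\W)$ and its average over $S$ is $L_S(\W)$.

\begin{definition}[Gradient Descent]
GD iterates $\W_{t+1}=\W_t-\eta\nabla L_S(\W_t)$ from $\W_0$. Its \emph{training time} is $\tau=\eta T$ and its \emph{generalization gap} is $\E[L(\W_T)-L_S(\W_T)]$.
\end{definition}

Throughout, $\eta\le1/12$, so that the training error decreases at every step. Since $\sigma$ is odd, replacing $(a_k,w_k)$ by $(-a_k,-w_k)$ changes neither the network nor its training. We therefore take all $a_k=1$. The following assumption is that of \cite{rk,ljy} with the constants fixed.

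\begin{assumption}[Boundedness]\label{ass}
Almost surely, $\|x\|\le1$, $|y|\le2$ and $\ell(\W_0;z)\le1/2$.
\end{assumption}

\begin{definition}[Worst-case Gap]
Given $m,n,\eta,T$, let $\cG$ be the supremum of the generalization gap over all input dimensions and all pairs $(\W_0,P)$ satisfying Assumption~\ref{ass}.
\end{definition}

Our results are expressed through the function
\[
\Phi(\Lambda,\tau)=\frac{e^{\Lambda\tau}-1}{\Lambda},
\]
which is at least $\tau$ and is of order $\tau$ when $\Lambda\tau=O(1)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $c,C$ for positive constants that may change from line to line.

\section{Main Results}\label{sec:main}

Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Quantity & Width & Value & Reference\\\hline
Worst-case gap & $m\gtrsim\tau^2+\tau^5/n^2$ & $O(\tau/n)$ & \cite{ljy}\\
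 & $m\gtrsim\tau^2$ & $\Theta(\tau/n)$ & Theorem~\ref{thm:gap}\\
 & $m\le c\tau^2/\log^2n$ & $\widetilde\Theta(\sqrt{\tau/n})$ & Theorem~\ref{thm:gap}\\\hline
Gap, standard initialization & $m\gtrsim\tau$ & $\Theta(\tau/n)$ & Theorem~\ref{thm:std}\\
and random labels & some $m\asymp\tau/\log n$ & $\widetilde\Theta(\sqrt{\tau/n})$ & Theorem~\ref{thm:std}\\\hline
Worst-case noiseless risk & $m\asymp\tau^3\asymp n^3$ & $O(1/n)$ & \cite{ljy}\\
 & $m\ge n$, $n\le\tau\le nm$ & $\widetilde\Theta((1+\tau/m)/n)$ & Theorem~\ref{thm:clean}\\\hline
\end{tabular}
\caption{Summary of results. In the first five rows $\tau\asymp n^a$ with $0<a<1$, and $m$ is in the range of the theorem cited. A tilde hides powers of $\log n$.}\label{tab}
\end{table}

\subsection{The Worst-case Gap}

The following theorem is proved in Section~\ref{app:gap}.

\begin{theorem}[Worst-case Gap]\label{thm:gap}
For every $\epsilon\in(0,1)$ there are $c_\epsilon,m_\epsilon,n_\epsilon>0$ such that, if $n\ge n_\epsilon$, $m_\epsilon\le m\le n^3$ and $\log^2n\le\tau\le n/\log^3n$, then
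\[
c_\epsilon\min\Big\{\frac1n\Phi\Big(\frac{(1-\epsilon)\kappa}{\sqrt m},\tau\Big),\frac{\sqrt{\tau/n}}{\log^{16}n}\Big\}
\le\cG\le
C\min\Big\{\frac1n\Phi\Big(\frac{\kappa}{\sqrt m},\tau\Big),\sqrt{\frac\tau n}\log^{3/2}n\Big\}.
\]
The upper bound holds for every $m\ge1$.
\end{theorem}

Substituting a polynomial training time, and letting $\epsilon\to0$ for Part (b), gives the shape of the transition.

\begin{corollary}\label{cor:gap}
Let $\tau\asymp n^a$ with $0<a<1$, and let $n,m\to\infty$ with $m\le n^3$.
\begin{enumerate}[(a)]
\item We have $\cG=O(\tau/n)$ if and only if $m\gtrsim\tau^2$.
\item If $\kappa\tau/(\sqrt m\log n)\to\theta\in[0,\infty]$, then $\cG=n^{\min\{a-1+\theta,\,(a-1)/2\}+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Of the two terms in the condition $m\gtrsim\tau^2+\tau^5/n^2$ of \cite[Theorem~2]{ljy}, the first is necessary and the second is not. Below the width $(2\kappa\tau/\log(n/\tau))^2$, the gap of GD is, on the polynomial scale, as large as that of any network of bounded training error within distance $\sqrt\tau$ of $\W_0$. No algorithm-dependent argument can therefore improve the uniform convergence rate in this range without further assumptions.
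\end{remark}

\subsection{Standard Initialization}

The lower bound above chooses the data and the initialization together. We now make no such choice.

\begin{definition}[Standard Model]
The input is $x=(1,\xi)$ with $\xi$ uniform on the unit sphere of $\R^d$, and $y$ is an independent uniform sign. Each $w_k=(b_k,\theta_k)$ is initialized with bias $b_k=0$ and independent $\theta_k\sim N(0,I_d)$. GD trains both $b_k$ and $\theta_k$.
\end{definition}

For $U\sim N(0,1)$, define
\begin{gather*}
\lambda=-\E[\sigma(U)\sigma''(U)]-\operatorname{Var}\sigma'(U),\\
c_1=\big(1+\E\sigma(U)^2\big)\E\sigma'(U)^2,\qquad c_2=\big(1+\E\sigma(U)^2\big)\operatorname{Var}\sigma'(U).
\end{gather*}
In the next theorem, proved in Section~\ref{app:std}, the expectation includes the initialization.

\begin{theorem}[Exact Gap]\label{thm:std}
We have $\lambda>0$. Consider the standard model with $n$ large, $\log^2n\le m\le n^3$, $\tau\ge\log^2n$ and $d\ge m^2n^3$. If
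\begin{equation}\label{eq:ceiling}
\frac1n\Phi\Big(\frac\lambda m,\tau\Big)\le\frac{\sqrt{\tau/n}}{\log^8n},
\end{equation}
then
\[
\E[L(\W_T)-L_S(\W_T)]=\Big(1+O\Big(\frac1{\sqrt{\log n}}\Big)\Big)\Big(\frac{c_1\tau}n+\frac{c_2\,m}{\lambda n}\big(e^{\lambda\tau/m}-1\big)\Big).
\]
\end{theorem}

\begin{corollary}
In the standard model, let $\tau\asymp n^a$ with $0<a<1$ and let $d\ge n^9$.
\begin{enumerate}[(a)]
\item If $\tau\le m\le n^3$, the gap is of order $\tau/n$.
\item If $m=\lceil\lambda\tau/(\theta\log n)\rceil$ with $0<\theta<(1-a)/2$, the gap is $n^{a-1+\theta+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $\tau=\sqrt n$. The gap is of order $n^{-1/2}$ at width $\sqrt n$. On the same distribution and for the same training time, its exponent comes arbitrarily close to $-1/4$ at widths of order $\sqrt n/\log n$. This is not an interpolation peak: the number of parameters far exceeds $n$ throughout, and the training error stays within $o(1)$ of its initial value. The tangent model cannot produce the effect either, since its loss is convex. The theorem concerns the gap, the quantity that stability controls. It does not say that the narrower network has the larger test risk.
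\end{remark}

\subsection{Noiseless Data}

Our last result concerns the test risk itself. Let $\mathcal R$ be the supremum of $\E[L(\W_T)]$ over all pairs $(\W_0,P)$ that satisfy Assumption~\ref{ass} and have $y=f_{\W^*}(x)$ for some $\W^*$ with $\|\W^*-\W_0\|\le1$. These are low-noise problems in the sense of \cite{ljy}, with the best regularity $\alpha=1$. The proof is in Section~\ref{app:clean}.

\begin{theorem}[Risk without Early Stopping]\label{thm:clean}
If $n$ is large, $m\ge n$ and $n\le\tau\le nm$, then
\[
\frac cn\Big(1+\frac\tau m\Big)\le\mathcal R\le\frac{C\log^3n}n\Big(1+\frac\tau m\Big).
\]
\end{theorem}

\begin{remark}
The rate $1/n$ persists until $\tau\asymp m$, and the risk can be a constant at $\tau=nm$. For a linear model on noiseless data, GD never increases its distance to $\W^*$ and no such deadline exists. The lower bound uses $\W_0=0$, which Assumption~\ref{ass} permits.
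\end{remark}

\section{Main Idea of the Proof}\label{sec:idea}

\subsection{Amplification of Sampling Noise}

Let $G=L-L_S$ and $g=\nabla G(\W_0)$, so that $\|g\|^2\asymp1/n$. Suppose that $\W_0$ is a critical point of $L$ with curvature $-\Lambda$ in \emph{every} direction of a large subspace that carries a constant fraction of $\|g\|^2$. Linearizing in that subspace gives
\[
\W_T-\W_0\approx\Phi(\Lambda,\tau)\,g,\qquad G(\W_T)-G(\W_0)\approx\Phi(\Lambda,\tau)\|g\|^2 .
\]
Isotropy keeps the iterate aligned with the sampling noise, and this alignment turns instability into a gap. The growth can continue until the released risk $\Lambda\|\W_T-\W_0\|^2$ is of order one. The gap is then about $(\Lambda n)^{-1/2}$, which is $\sqrt{\tau/n}$ up to a logarithm.

In the standard model the biases provide the subspace. Each neuron adds a nearly independent error of variance $\frac1m\operatorname{Var}\sigma(U+b_k)$ to the prediction, and this variance has a local maximum at $b_k=0$. Hence $\Lambda=\lambda/m$. In the worst case we correlate the residual with $\sigma''$ at the initial pre-activations, which gives $\Lambda\approx\kappa/\sqrt m$. For longer training times we split the distribution into independent blocks, which slows each block down and multiplies the number of unstable directions.

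\subsection{Justifying the Linearization}

There are two obstacles. First, the mean of the biases has curvature of order one, far larger than $\Lambda$. We isolate the force in this direction as a scalar $\nu_t$ and show that it relaxes quickly. Second, a Lipschitz estimate of the nonlinearity would change the constant in the exponent and so lose a power of $n$. We bound the iterates through a concave function of each coordinate that grows at rate at most $\Lambda$. We then follow only their inner product with $g$. The coordinates of $g$ are uniformly small, so a Euclidean bound on the iterates suffices to control the quadratic error.

\section{Conclusion}\label{sec:conc}

We determined how the generalization gap of GD on SNNs depends on the width. It passes from the stability rate to the uniform convergence rate within a narrow window, near $m=\tau^2$ in the worst case and near $m=\tau$ in the standard model.

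Several questions remain. The dimension required in Theorem~\ref{thm:std} is probably far from necessary, and we do not describe the gap after \eqref{eq:ceiling} fails. Our lower bounds are for full-batch GD. For stochastic gradient descent, the noise of the algorithm competes with that of the sample in selecting the unstable direction. It would also be useful to know by how much the test risk of a narrow network can increase during training on noisy data.

\appendix
\numberwithin{theorem}{section}

\section{Lemmas}

Put $\mu=\kappa/\sqrt m$ and $\iota=\log n$. For $\|x\|\le1$, the gradient of $f_\W(x)$ in $\W$ has norm at most $1$ and is $\mu$-Lipschitz. The Hessian of the loss has norm at most $\|x\|^2(1+\mu(\sqrt m+|y|))$, which is at most $6$ both under Assumption~\ref{ass} and in the standard model. The descent lemma and the Cauchy--Schwarz inequality then give, as in \cite{rk},
\begin{equation}\label{eq:descent}
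L_S(\W_t)\le L_S(\W_s),\qquad\|\W_t-\W_s\|^2\le2\eta(t-s)L_S(\W_s)\qquad(s\le t).
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Under Assumption~\ref{ass}, the gap is at most $\delta+\delta^2/2$, where $\delta=2\Phi(\mu,\tau)/n$.
\end{lemma}
\begin{proof}
Let $\W'_t$ be the iterates when $z_1$ is replaced by an independent copy $z_1'$, and let $\Delta_t=\W_t-\W'_t$. Let $r,r'$ be the vectors of residuals $f-y$ of $\W_t,\W_t'$ on $z_2,\dots,z_n$, divided by $\sqrt n$. By \eqref{eq:descent}, both have norm at most $1$. Put $V=\frac1n\sum_{i\ge2}(\nabla\ell(\W_t;z_i)-\nabla\ell(\W'_t;z_i))$. Both $\langle\nabla f_{\W_t},\Delta_t\rangle$ and $\langle\nabla f_{\W'_t},\Delta_t\rangle$ are within $\mu\|\Delta_t\|^2/2$ of $f_{\W_t}-f_{\W_t'}$. Hence
\[
\langle V,\Delta_t\rangle\ge\|r-r'\|^2-\mu\|\Delta_t\|^2,\qquad\|V\|\le\|r-r'\|+\mu\|\Delta_t\|.
\]
Thus $\|\Delta_t-\eta V\|^2\le(1+2\eta\mu+2\eta^2\mu^2)\|\Delta_t\|^2\le e^{2\eta\mu}\|\Delta_t\|^2$. By exchangeability, the residuals of $\W_t$ at $z_1$ and of $\W'_t$ at $z'_1$ have second moment at most $1$. Minkowski's inequality gives $(\E\|\Delta_T\|^2)^{1/2}\le\frac{2\eta}n\sum_{t<T}e^{\eta\mu t}\le\delta$. The gap equals $\E[\ell(\W_T';z_1)-\ell(\W_T;z_1)]$, which is at most $\delta+\delta^2/2$ by the Cauchy--Schwarz inequality.
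\end{proof}

\begin{lemma}[Uniform Convergence]\label{lem:uc}
Let Assumption~\ref{ass} hold. Suppose that $\|\W_T-\W_0\|\le R$ and $L_S(\W_T)\le\bar L$ for every sample, where $R\ge1$. Then the gap is at most $C(\sqrt{\bar L\varrho}+\varrho)$, where $\varrho=R^2\iota^3/n$.
\end{lemma}
\begin{proof}
Fix inputs $x_i$, let $\epsilon_i$ be independent signs, and let $o_{ik}$ be the initial pre-activations. Put
\[
X_k(u)=\Big|\frac1n\sum_i\epsilon_i\big(\sigma(o_{ik}+\langle u,x_i\rangle)-\sigma(o_{ik})\big)\Big|,\qquad\Xi_k(r)=\sup_{\|u\|\le r}X_k(u).
\]
The contraction principle \cite[Theorem~4.12]{lt} gives $\E\,\Xi_k(r)^3\le C(r/\sqrt n)^3$. For $r=R/\sqrt m$,
\[
\sup_u\Big\{X_k(u)-\frac{\|u\|^2}{r\sqrt n}\Big\}\le\Xi_k(r)+\sum_{j\ge1}\Big(\Xi_k(2^jr)-\frac{4^{j-1}r}{\sqrt n}\Big)_+ .
\]
Since $(s-t)_+\le s^3/t^2$ for $s,t>0$, the right side has mean at most $Cr/\sqrt n$. Sum over $k$ and divide by $\sqrt m$. This shows that $\{f_\W-f_{\W_0}:\|\W-\W_0\|\le R\}$ has worst-case Rademacher complexity $\mathfrak R\le CR/\sqrt n$.

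For the square loss bounded by $M$ on such a class, \cite[Theorem~1]{sst} states that, with probability at least $1-1/n$, every member satisfies $L\le L_S+C(\sqrt{L_S\varrho'}+\varrho')$ with $\varrho'=\mathfrak R^2\iota^3+M\iota/n$. Apply this with the labels $y-f_{\W_0}(x)$ and $M=2R^2$. The exceptional event contributes at most $M/n$.
\end{proof}

\section{Gradient Descent near an Isotropic Saddle}

Theorem~\ref{thm:std} and the lower bound of Theorem~\ref{thm:gap} both follow from the analysis of one reduced model.

\subsection{The Reduced Model}

An example consists of a uniform sign $\vs$ and $q$ copies $U_1,\dots,U_q$ of a random variable $U$, all independent. Let $\psi(u,s)$ satisfy $|\partial_s^j\psi|\le C$ for $0\le j\le3$ and $\E\psi(U,0)=0$. For $b\in\R^q$, define the residual
\[
r_b=1-\frac1{\sqrt q}\sum_k\psi(U_k,\vs b_k).
\]
Given $N$ independent examples, write $\E_N$ for their average, $\|\cdot\|_N$ for the empirical $L^2$ norm, and $\D=\E_N-\E$. Put $\cL(b)=\frac12\E r_b^2$, $\cL_N(b)=\frac12\E_Nr_b^2$ and $G=\cL-\cL_N$.

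Let $\psi_{\rm o},\psi_{\rm e}$ be the odd and even parts of $s\mapsto\E\psi(U,s)$, and let $\tilde\psi=\psi-\psi_{\rm o}-\psi_{\rm e}$. Then $r_b=1-\Me-\vs\Mo-\phi_b$, where
\[
\Mo=\frac1{\sqrt q}\sum_k\psi_{\rm o}(b_k),\qquad\Me=\frac1{\sqrt q}\sum_k\psi_{\rm e}(b_k),\qquad\phi_b=\frac1{\sqrt q}\sum_k\tilde\psi(U_k,\vs b_k).
\]
With the even function $v(s)=\E\tilde\psi(U,\vs s)^2$, we have
\begin{equation}\label{eq:pop}
\cL(b)=\frac12(1-\Me)^2+\frac12\Mo^2+\frac1{2q}\sum_kv(b_k).
\end{equation}
Define $F(s)=\psi_{\rm e}'(s)/\sqrt q-v'(s)/(2q)$, applied to vectors coordinatewise, and $\Lambda=F'(0)$. We assume
\begin{equation}\label{eq:H}
c\le\psi_{\rm o}'(0)\le1,\qquad\frac1q+\frac1{\sqrt q}\max_{1\le j\le3}\|\psi_{\rm e}^{(j)}\|_\infty\le C\Lambda .
\end{equation}
Then $0<\Lambda\le C/\sqrt q$ and
\begin{equation}\label{eq:F}
|F(s)|\le C\Lambda,\quad|F(s)-\Lambda s|\le C\Lambda s^2,\quad|\Me|\le C\Lambda\|b\|^2,\quad\|\nabla\Me\|\le C\Lambda\|b\|.
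\end{equation}

We run GD on $\cL_N$ from $b_0=0$ with step size $h\le1/2$, allowing perturbations $\omega^t\in\R^{N\times q}$:
\begin{equation}\label{eq:iter}
\begin{gathered}
\hat r_i^t=1-\frac1{\sqrt q}\sum_k\psi(U_{ik},\vs_ib_{t,k}+\omega_{ik}^t),\\
b_{t+1,k}=b_{t,k}+\frac h{N\sqrt q}\sum_i\hat r_i^t\vs_i\,\partial_s\psi(U_{ik},\vs_ib_{t,k}+\omega_{ik}^t).
\end{gathered}
\end{equation}
The perturbations may depend on the sample. With $|\omega|_*^2=\frac1N\sum_i\max_k\omega_{ik}^2$, we require
\begin{equation}\label{eq:omega}
|\omega^0|_*\le\frac C{N\sqrt q},\qquad|\omega^{t+1}-\omega^t|_*\le\frac{Ch}{N\sqrt q}.
\end{equation}
Finally, put
\[
\Gamma_t=(1+h\Lambda)^t,\qquad A_t=h\sum_{j<t}\Gamma_j=\frac{\Gamma_t-1}\Lambda,\qquad\gamma=\sqrt{\iota/N},\qquad g=\E_N[r_0\nabla\phi_0],
\]
and let $\tilde g$ be the projection of $g$ orthogonal to the all-ones vector $\mathbf 1$. The vector $r_0\nabla\phi_0$ is odd in $\vs$, so it has mean zero. Therefore
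\begin{equation}\label{eq:Eg}
\E\|\tilde g\|^2=\E[r_0^2V]/N,
\end{equation}
where $V$ is the empirical variance of the $q$ numbers $\partial_s\psi(U_k,0)$. Below, constants depend only on those in the assumptions above.

\begin{proposition}[Amplification]\label{prop}
Let $n$ and $q$ be sufficiently large, $N\le n$, $q\le n^3$, and
\begin{equation}\label{eq:small}
A_T\ge\iota^2,\qquad A_T\Gamma_T=A_T+\Lambda A_T^2\le N\iota^{-13}.
\end{equation}
There is an event of probability at least $1-n^{-10}$ on which $\|r_0\|_N\le C$ and, for all perturbations satisfying \eqref{eq:omega},
\begin{gather}
G(b_T)-G(0)=A_T\|\tilde g\|^2+O\Big(\frac{A_T}{N\sqrt\iota}\Big),\qquad
\gamma\,|\cL(b_T)-\cL(0)|=O\Big(\frac{A_T}{N\sqrt\iota}\Big),\label{eq:P1}\\
\|b_t\|/\sqrt q+\|\hat r^t-r_0\|_N=O(\iota^{-5})\qquad(t\le T).\label{eq:P2}
\end{gather}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop}}

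\noindent\textbf{Step 1: concentration}. We claim that with probability at least $1-n^{-10}$ we have $\|r_0\|_N\le C$ and
\begin{gather}
|\D w|+\big|\D\big[w\,\partial_s^j\{\tilde\psi(U_k,\vs s)\}\big]\big|\le C\gamma,\label{eq:E1}\\
\big\|\D[\nabla\phi_b\nabla\phi_{b'}^\top]\big\|_{\rm op}\le C(\gamma/\sqrt q+\gamma^2)\label{eq:E2}
\end{gather}
for all $w\in\{1,\vs,r_0,\vs r_0\}$, $j\in\{1,2\}$, $k\le q$, $|s|\le n$ and $b,b'\in[-n,n]^q$.

By Hoeffding's inequality, $r_0$ has sub-Gaussian norm $O(1)$. This gives the bound on $\|r_0\|_N$, and gives \eqref{eq:E1} on a grid of mesh $n^{-3}$. Conditionally on $\vs$, the coordinates of $\nabla\phi_b$ are independent, centered and bounded by $C/\sqrt q$. So $\langle p,\nabla\phi_b\rangle\langle p',\nabla\phi_{b'}\rangle$ has sub-exponential norm $O(1/q)$ for unit vectors $p,p'$. Bernstein's inequality, with a union bound over an $n^{-3}$-net of $n^{Cq}$ quadruples $(p,p',b,b')$, bounds its deviation by $Cq^{-1}(\sqrt{q\iota/N}+q\iota/N)$. Both bounds extend off the nets because all Lipschitz constants are $O(\sqrt q)$. This proves the claim.

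We work on this event. It implies, for $w\in\{1,\vs\}$ and unit $p$,
\begin{equation}\label{eq:E3}
\|g\|_\infty\le\frac{C\gamma}{\sqrt q},\qquad|\E_N[w(\phi_b-\phi_0)]|\le C\gamma\|b\|,\qquad\|\langle p,\nabla\phi_b\rangle\|_N\le C(q^{-1/2}+\gamma).
\end{equation}

\noindent\textbf{Step 2: the induction hypothesis}. Let $\nu_t=\E_N[\vs\hat r^t]$. We prove by induction that for $t\le T$
\begin{equation}\label{eq:ind}
\|b_t\|\le\iota\gamma A_t,\qquad|\nu_t|\le\sqrt\iota\,\gamma+\iota^{-3}\gamma\Gamma_t .
\end{equation}
This holds at $t=0$ by \eqref{eq:omega} and \eqref{eq:E1}. Since $\Gamma_T\le n$, we have $\Lambda hT\le2\iota$, and so
\begin{equation}\label{eq:conv}
h\sum_{j<t}\Gamma_{t-1-j}\Gamma_j\le ht(1+\Lambda A_t)\le3\iota A_t .
\end{equation}

Assume \eqref{eq:ind} up to time $t$. Write $b=b_t$, $\ve=\iota^{-5}$ and $\bar\tau=1+hT\le2A_T$. By \eqref{eq:H} and \eqref{eq:small},
\begin{equation}\label{eq:eps}
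\frac{\|b\|}{\sqrt q}+\sqrt\Lambda\|b\|+\gamma\|b\|+\gamma+\frac{\bar\tau}N+|\nu_t|=O(\ve),\qquad\Lambda\|b\|\le\iota\gamma\Gamma_t .
\end{equation}
In particular $b\in[-n,n]^q$ and $\Me=O(\ve)$. By \eqref{eq:omega},
\begin{equation}\label{eq:om2}
|\omega^t|_*\le\frac{C\bar\tau}{N\sqrt q}=O(\ve\gamma),\qquad\|\hat r^t-r_b\|_N\le\frac{C\bar\tau}N .
\end{equation}
Now use the identity
\begin{equation}\label{eq:Delta}
\Delta:=r_0-r_b=\Me+\vs\Mo+(\phi_b-\phi_0).
\end{equation}
Multiplying it by $\vs$ and averaging gives, by \eqref{eq:E1} and \eqref{eq:E3},
\begin{equation}\label{eq:Mo}
\Mo=-\nu_t+O(\gamma+\gamma\|b\|+\bar\tau/N)=O(\ve).
\end{equation}
Consequently $\|\hat r^t-r_0\|_N=O(\ve)$ and $\E_N\hat r^t=1+O(\ve)$. Thus \eqref{eq:P2} follows from \eqref{eq:ind}.

\smallskip
\noindent\textbf{Step 3: the update}. We show that
\begin{equation}\label{eq:upd}
b_{t+1}=b_t+h\big(\nu_t\nabla\Mo(b_t)+F(b_t)+g+\zeta_t\big),\qquad\|\zeta_t\|=O(\iota^{-4}\gamma\Gamma_t).
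\end{equation}
Removing $\omega^t$ from $\partial_s\psi$ in \eqref{eq:iter} changes $(b_{t+1}-b_t)/h$ by at most $C\|\hat r^t\|_N|\omega^t|_*=O(\ve\gamma)$. What remains is
\[
\nu_t\nabla\Mo+\E_N[\hat r^t]\nabla\Me+\E_N[(\hat r^t-r_b)\nabla\phi_b]+\E[r_b\nabla\phi_b]+\D[r_b\nabla\phi_b].
\]
The second term is $\psi_{\rm e}'(b)/\sqrt q+O(\ve\Lambda\|b\|)$. The third is $O(\ve\gamma)$ by \eqref{eq:E3} and \eqref{eq:om2}. The fourth equals $-v'(b)/(2q)$. The fifth equals
\[
g+\D[r_0(\nabla\phi_b-\nabla\phi_0)]-\D[(\Me+\vs\Mo)\nabla\phi_b]-\D[(\phi_b-\phi_0)\nabla\phi_b].
\]
By \eqref{eq:E1} and \eqref{eq:E2}, the last three terms have norms at most $C\gamma\|b\|/\sqrt q$, $C\gamma(|\Me|+|\Mo|)$ and $C\|b\|(\gamma/\sqrt q+\gamma^2)$. All are $O(\ve\gamma)$. With \eqref{eq:eps}, this proves \eqref{eq:upd}.

\smallskip
\noindent\textbf{Step 4: the size of the iterate}. By \eqref{eq:F}, $|F(s)|\le\Lambda\min\{|s|+Ks^2,K\}$ for a constant $K$. For $s\ge0$ define
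\[
\beta(s)=\frac s{1+2Ks}+\frac s{(1+2K)^2}.
\]
This function is concave and increasing, with $\beta(s)\ge cs$ and $\beta'\le2$. Moreover,
\[
\beta'(s)\min\{s+Ks^2,K\}\le\beta(s)-\frac{Ks^2}{(1+2Ks)^2}+\frac{K\min\{s^2,1\}}{(1+2K)^2}\le\beta(s).
\]
Put $\chi_j=\nu_j\nabla\Mo(b_j)+g+\zeta_j$. By concavity, for $j\le t$ and every $k$,
\[
\beta(|b_{j+1,k}|)\le(1+h\Lambda)\beta(|b_{j,k}|)+2h|\chi_{j,k}|.
\]
Take Euclidean norms and iterate. Since $\|\chi_j\|\le C(\sqrt\iota\gamma+\iota^{-3}\gamma\Gamma_j)$, \eqref{eq:conv} gives $\|b_{t+1}\|\le C\sqrt\iota\gamma A_{t+1}$. For large $n$ this is the first part of \eqref{eq:ind} at time $t+1$.

\smallskip
\noindent\textbf{Step 5: the mean direction}. Let $\mathbf u=\psi'_{\rm o}(0)\mathbf 1/\sqrt q$. Taylor's theorem gives
\begin{equation}\label{eq:u}
\nabla\Mo=\mathbf u+O(\ve),\qquad\Mo=\langle\mathbf u,b\rangle+O(\ve\|b\|).
\end{equation}
Together with \eqref{eq:F}, \eqref{eq:Mo} and $\Lambda\bar\tau/N\le3\gamma^2$, this yields
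\[
\langle\mathbf u,F(b)\rangle=\Lambda\Mo+O(\ve\Lambda\|b\|)=-\Lambda\nu_t+O(\gamma+\iota^{-4}\gamma\Gamma_t).
\]
Regard $\E_N[\vs\hat r]$ as a function of $b$ and $\omega$. Changing $\omega^t$ to $\omega^{t+1}$ changes it by $O(h/N)$. On the segment from $b_t$ to $b_{t+1}$, its gradient in $b$ is
\[
-\nabla\Mo-\E_N[\vs]\nabla\Me-\E_N[\vs\nabla\phi_b]+O(|\omega^t|_*)=-\mathbf u+O(\ve).
\]
By \eqref{eq:upd} and $\|F(b)\|\le C\Lambda\|b\|$, we obtain
\[
\nu_{t+1}=\big(1-h(\|\mathbf u\|^2-\Lambda+O(\ve))\big)\nu_t+h\,O(\gamma+\iota^{-4}\gamma\Gamma_t).
\]
For large $n$ and $q$, the coefficient of $\nu_t$ lies in $[0,1-ch]$. This proves the second part of \eqref{eq:ind} at time $t+1$ and completes the induction.

\smallskip
\noindent\textbf{Step 6: alignment with the noise}. Take the inner product of \eqref{eq:upd} with $\tilde g$, which is orthogonal to $\mathbf u$. The terms $\nu_t\langle\tilde g,\nabla\Mo-\mathbf u\rangle$ and $\langle\tilde g,\zeta_t\rangle$ are $O(\iota^{-4}\gamma^2\Gamma_t)$. So is the nonlinear term, because
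\[
|\langle\tilde g,F(b_t)-\Lambda b_t\rangle|\le C\|\tilde g\|_\infty\Lambda\|b_t\|^2=O(\ve\gamma\Lambda\|b_t\|).
\]
Hence $\langle\tilde g,b_{t+1}\rangle=(1+h\Lambda)\langle\tilde g,b_t\rangle+h\|\tilde g\|^2+hO(\iota^{-4}\gamma^2\Gamma_t)$. By \eqref{eq:conv},
\begin{equation}\label{eq:align}
\langle\tilde g,b_T\rangle=A_T\|\tilde g\|^2+O(\iota^{-2}A_T/N).
\end{equation}

\noindent\textbf{Step 7: the gap}. Let $b=b_T$ and $\mathcal E=\gamma|\Mo|+\ve\gamma\|b\|$. Note that $|\Me|\le C\|b\|^2/\sqrt q=O(\ve\|b\|)$. With $\Delta$ as in \eqref{eq:Delta}, we have $G(b)-G(0)=\D[r_0\Delta]-\frac12\D[\Delta^2]$. By \eqref{eq:E1}--\eqref{eq:E3},
\begin{align*}
\D[r_0\Delta]&=\langle g,b\rangle+O\big(\gamma|\Me|+\gamma|\Mo|+\gamma\|b\|^2/\sqrt q\big)=\langle g,b\rangle+O(\mathcal E),\\
\D[\Delta^2]&=O\big(\gamma|\Me\Mo|+\gamma\|b\|(|\Me|+|\Mo|)+\|b\|^2(\gamma/\sqrt q+\gamma^2)\big)=O(\mathcal E).
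\end{align*}
Also $|\langle g-\tilde g,b\rangle|\le C\gamma|\langle\mathbf u,b\rangle|=O(\mathcal E)$ by \eqref{eq:u}, and $\gamma|\cL(b)-\cL(0)|=O(\mathcal E)$ by \eqref{eq:pop}. Finally, \eqref{eq:ind}, \eqref{eq:Mo} and $\Gamma_T\le2A_T$ give $\mathcal E=O(\iota^{3/2}/N+\iota^{-2}A_T/N)$. Since $A_T\ge\iota^2$, combining these estimates with \eqref{eq:align} proves \eqref{eq:P1}.\qed

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\noindent\textbf{Upper bound}. By \eqref{eq:descent}, Lemma~\ref{lem:uc} applies with $R=\sqrt\tau$ and $\bar L=1/2$. It gives $\cG\le C\sqrt{\tau\iota^3/n}\le C$. This also gives $\cG\le C\Phi(\mu,\tau)/n$ if $\Phi(\mu,\tau)\ge n$, and Lemma~\ref{lem:stab} gives it otherwise.

\smallskip
\noindent\textbf{The instance}. Let $q=\lfloor m/2\rfloor$ and $p=1-\epsilon/2$, and let $u_0$ satisfy $\sigma''(u_0)=\kappa$. From now on, constants may depend on $\epsilon$. Fix an integer $B\ge1$, a number $\alpha\in(0,1]$ and a large $\Omega$.

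To draw an example, choose independently a uniform block $j\in\{1,\dots,B\}$, a uniform sign $\vs$, and Bernoulli$(p)$ variables $U_1,\dots,U_q$. For $k\le q$ set $o_k=\vs u_0$ if $U_k=1$, and $o_k=\Omega$ otherwise. Choose the remaining $m-q\ge q$ offsets greedily from $\{\pm\Omega\}$ so that $|\sum_k\sigma(o_k)|\le1$ in the limit $\Omega\to\infty$. Let $e_j$ denote coordinate vectors, and set
\[
x=\big(\alpha\sqrt{1-m/\Omega^2}\,e_j,\ \Omega^{-2}o\big)\in\R^B\times\R^m,\qquad w_k=(0,\Omega^2e_k)\ \text{initially},\qquad y=f_{\W_0}(x)+\vs .
\]
The initial pre-activations are the $o_k$, and Assumption~\ref{ass} holds for large $\Omega$.

The changes of the pre-activations obey a finite recursion that is continuous in the inner products of the inputs and in the offsets, including at $\pm\infty$. There are finitely many possible samples. So the gap converges as $\Omega\to\infty$, and its limit is a lower bound on $\cG$. In the limit, different blocks are orthogonal, and a neuron contributes no gradient on an example where it is saturated. A block with $N_j$ training examples then follows \eqref{eq:iter} with $\omega=0$, step size $h_j=\eta\alpha^2N_j/n$, and
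\[
\psi(u,s)=\sqrt{q/m}\;u\,\big(\sigma(u_0+s)-\sigma(u_0)\big).
\]
Here $r_0=1$, $G(0)=0$ and $\Lambda=p\mu-p(1-p)\sigma'(u_0)^2/m$. For $m\ge m_\epsilon$, condition \eqref{eq:H} holds and $\log(1+\eta\Lambda)\ge(1-\epsilon)\eta\mu$. By \eqref{eq:Eg}, $\E\|\tilde g\|^2\ge c/N_j$. All losses are $O(n^3)$, so the exceptional events below contribute $o(1/n)$ to the expectations. Let $H(h)$ be the value of $A_T\Gamma_T$ at step size $h$. It is continuous and increasing, with $H(0)=0$.

\smallskip
\noindent\textbf{Case 1: $H(\eta)\le n\iota^{-13}$}. Take $B=\alpha=1$. Since $A_T\ge\tau\ge\iota^2$, Proposition~\ref{prop} gives $\cG\ge cA_T/n\ge c\,\Phi((1-\epsilon)\mu,\tau)/n$.

\smallskip
\noindent\textbf{Case 2: $H(\eta)>n\iota^{-13}$}. Let $B$ be the largest integer in $[1,n\iota^{-18}]$ with $H(\eta/B)\ge n\iota^{-13}/(2B)$, and put $\bar N=n/B$. Choose $\alpha$ so that $h=\eta\alpha^2/B$ satisfies $H(h)=\bar N\iota^{-13}/2$. The corresponding value $A$ of $A_T$ satisfies
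\begin{equation}\label{eq:A}
A\ge c\iota^{5/2},\qquad A/\bar N\ge c\min\{\iota^{-13},\ \iota^{-13/2}(\Lambda\bar N)^{-1/2}\}.
\end{equation}
With probability at least $1-n^{-10}$, all blocks have $N_j=\bar N(1+O(\sqrt{\iota/\bar N}))$. Condition on such counts. Since $\Lambda hT\le2\iota$ and $\bar N\ge\iota^{18}$, replacing $h$ by $h_j$ changes $A_T$ and $\Gamma_T$ by factors $1+o(1)$. Hence \eqref{eq:small} holds in every block. If $b^j$ is the last iterate in block $j$ and $G_j$ is the function $G$ of that block, then
\[
L(\W_T)-L_S(\W_T)=\sum_{j=1}^B\Big[\frac{N_j}nG_j(b^j)+\Big(\frac1B-\frac{N_j}n\Big)\big(\cL(b^j)-\cL(0)\big)\Big].
\]
The two estimates in \eqref{eq:P1} give $\cG\ge cA/\bar N$.

If $B+1>n\iota^{-18}$, then $\Lambda\bar N\le2\iota^{18}$. Otherwise the maximality of $B$ gives $H(\eta/(B+1))\le n/2$. Then $\Gamma_T\le n$ at that step size, so $\Lambda\tau/(B+1)\le2\iota$ and $\Lambda\bar N\le4\iota n/\tau$. In both cases \eqref{eq:A} yields $\cG\ge c\iota^{-16}\sqrt{\tau/n}$.\qed

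\subsection{Proof of Theorem~\ref{thm:std}}\label{app:std}

We use the reduced model with $q=m$, $N=n$, $h=\eta$, $\vs=y$, $U\sim N(0,1)$ and $\psi(u,s)=\sigma(u+s)$. Then $\psi_{\rm e}=0$, $v(s)=\operatorname{Var}\sigma(U+s)$ and $\Lambda=-v''(0)/(2m)=\lambda/m$.

\smallskip
\noindent\textbf{Positivity of $\lambda$}. For independent $X,Y\sim N(0,1/2)$, we have $v(s)=\frac12\E k_Y(X+s)$, where
\[
k_Y(t)=\big(\sigma(t+Y)-\sigma(t-Y)\big)^2=\Big(\frac{2\sinh2Y}{\cosh2t+\cosh2Y}\Big)^2 .
\]
For $Y\ne0$ this function is strictly decreasing in $|t|$. Gaussian integration by parts gives $v''(0)=\E[Xk_Y'(X)]<0$. Thus $\lambda>0$ and \eqref{eq:H} holds.

Write $\Phi=\Phi(\Lambda,\tau)$. By \eqref{eq:ceiling}, we have $\tau\le A_T\le\Phi\le n$, $\Lambda\tau\le\iota$ and $A_T\Gamma_T\le(1+\Lambda\tau)\Phi^2/\tau\le n\iota^{-13}$. So \eqref{eq:small} holds. Moreover $A_T=(1+O(\iota/m))\Phi$.

\smallskip
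\noindent\textbf{Reduction}. Let $\theta_k^t$ be the weights at time $t$, and let $\Sigma$ be the Gram matrix of the vectors $y_i\xi_i$. Define
\[
(U_{ik})_{i\le n}=\Sigma^{-1/2}\big(y_i\langle\theta_k^0,\xi_i\rangle\big)_{i\le n},\qquad\omega_{ik}^t=y_i\langle\theta_k^t,\xi_i\rangle-U_{ik}.
\]
The $U_{ik}$ are independent standard Gaussians, independent of the sample. Since $\sigma$ is odd, the biases follow \eqref{eq:iter} exactly, with $\hat r_i^t=1-y_if_{\W_t}(x_i)$.

With probability $1-O(n^{-10})$, the event of Proposition~\ref{prop} occurs and
\[
\|\Sigma-I\|_{\rm op}\le C\sqrt{\frac nd}\le\frac C{mn},\qquad\max_{i,k}|\omega_{ik}^0|\le\frac{C\sqrt\iota}{mn},\qquad\max_{k,l}\Big|\frac{\langle\theta_k^0,\theta_l^0\rangle}d-\delta_{kl}\Big|\le C\sqrt{\frac\iota d}.
\]
The first bound is \cite[Theorem~5.58]{ver}. The second holds because $\omega^0=(\Sigma^{1/2}-I)U$ has conditionally Gaussian entries. The third is Bernstein's inequality. We work on this event; its complement contributes $o(1/n)$ to all expectations below.

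By \eqref{eq:descent}, $\|\hat r^t\|_n\le\|\hat r^0\|_n\le C$. With $p_{ik}^t=U_{ik}+y_ib_{t,k}+\omega_{ik}^t$, the update of $\theta_k$ gives
\begin{equation}\label{eq:omup}
\omega_{ik}^{t+1}-\omega_{ik}^t=\frac\eta{n\sqrt m}\sum_j\Sigma_{ij}\hat r_j^t\sigma'(p_{jk}^t)=\frac\eta{n\sqrt m}\big(\hat r_i^t\sigma'(p_{ik}^t)+O(n^{-1/2})\big).
\end{equation}
Hence \eqref{eq:omega} holds and Proposition~\ref{prop} applies. We decompose
\begin{equation}\label{eq:dec}
L(\W_T)-L_S(\W_T)=\big[L(\W_T)-\cL(b_T)\big]+G(b_T)+\big[\cL_n(b_T)-L_S(\W_T)\big].
\end{equation}

\noindent\textbf{The first term}. By \eqref{eq:descent}, each $\theta_k$ moves by at most $C\sqrt\tau$. So $\langle\theta_k^T,\theta_l^T\rangle/d=\delta_{kl}+O(\sqrt{\tau/d})$. Write a fresh $\xi$ as a normalized Gaussian vector. Each $\langle\theta_k^T,\xi\rangle$, and each pair of them with $k\ne l$, can then be coupled to standard Gaussians within $L^1$ distance $O(\sqrt{\tau/d})$. Expanding the square in $L$ into pairs of neurons bounds the first term by $O(m\sqrt{\tau/d})=O(1/n)$.

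\smallskip
\noindent\textbf{The second term}. We have $\E G(0)=0$, $\E r_0^2=1+\E\sigma(U)^2$ and $\E r_0^4\le C$. The variable $V$ in \eqref{eq:Eg} is within $O(m^{-1/2})$ of $\operatorname{Var}\sigma'(U)$ in $L^2$. Hence \eqref{eq:P1} gives $\E G(b_T)=(c_2+O(\iota^{-1/2}))\Phi/n$.

\smallskip
\noindent\textbf{The third term}. By \eqref{eq:om2} and \eqref{eq:small}, $|\omega_{ik}^t|\le\sqrt n|\omega^t|_*\le C\tau/\sqrt{nm}=O(\iota^{-5})$. Put $K_i=\frac1m\sum_k\sigma'(U_{ik})^2$. The mean value theorem, \eqref{eq:omup} and \eqref{eq:P2} give, on the $i$-th example,
\[
r_{b_T}-\hat r_i^T=\frac\eta n\sum_{t<T}\hat r_i^t\big(K_i+O(\iota^{-5})\big)+O\Big(\frac1n+\frac\tau{n^{3/2}}\Big).
\]
Using \eqref{eq:P2} again, $\|r_{b_T}-\hat r^T-\frac\tau nKr_0\|_n=O(\iota^{-2}\tau/n)$. The third term is therefore
\[
\tfrac12\E_n\big[(r_{b_T}-\hat r^T)(r_{b_T}+\hat r^T)\big]=\frac\tau n\big(\E_n[Kr_0^2]+O(\iota^{-2})\big).
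\]
Since $\E[Kr_0^2]=c_1+O(m^{-1/2})$, taking expectations in \eqref{eq:dec} proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:clean}}\label{app:clean}

\noindent\textbf{Upper bound}. Let $D_t=\|\W_t-\W^*\|$ and $\rho_t^2=2L_S(\W_t)$. We have $\|\nabla L_S(\W_t)\|\le\rho_t$, and Taylor's theorem gives $\langle\nabla L_S(\W_t),\W_t-\W^*\rangle\ge\rho_t^2-\mu\rho_tD_t^2/2$. Hence
\[
D_{t+1}^2\le D_t^2-\eta\rho_t^2+\eta D_t^4/(2m).
\]
Let $t_0=\min\{T,\lfloor m/(2\eta)\rfloor\}$. By induction, $D_t^2\le2$ for $t\le t_0$, and so $\eta\sum_{t<t_0}\rho_t^2\le2$. By \eqref{eq:descent},
\[
L_S(\W_T)\le L_S(\W_{t_0})\le\frac1{\eta t_0}\le\frac Cn,\qquad\|\W_T-\W_0\|^2\le C\Big(1+\frac\tau{\eta t_0}\Big)\le C\Big(1+\frac\tau m\Big).
\]
Lemma~\ref{lem:uc} gives the upper bound.

\smallskip
\noindent\textbf{Lower bound}. Take $\W_0=0$. First let $x$ be uniform on $\{e_1,\dots,e_n\}$ and $w_k^*=(mn)^{-1/2}\sum_je_j$. All labels are at least $c/\sqrt n$, and GD predicts $0$ on unseen inputs. Thus $\mathcal R\ge c/n$.

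For the term $\tau/(nm)$, add a coordinate vector $e_0$. Let $w_1^*=e_0$ and $w_k^*=0$ for $k>1$, so that $y=\sigma(\langle e_0,x\rangle)/\sqrt m$. Put $\delta^2=n/(4\tau)$. Let $x=e_0$ with probability $1/2$. For each $j\le n$, let each of $\frac12e_0+\delta e_j$ and $e_j$ have probability $1/(4n)$.

All neurons stay equal, say $w_k=v/\sqrt m$. Then $f_\W(x)=s(\langle v,x\rangle)$ with $s(t)=\sqrt m\,\sigma(t/\sqrt m)$, and $v$ follows GD with step size $\eta$. By smoothness, the updated value of each coordinate of $v$ is nondecreasing in its current value. By \eqref{eq:descent}, $\|v\|^2\le\tau/m\le m$, so $s'(\langle v,x\rangle)\ge\sigma'(1)>0.4$ along the trajectory.

With pr probability $1-o(1)$, a third or more of the training inputs equal $e_0$. On this event the region $\{v_0\le0.9/\sqrt m,\ v_1,\dots,v_n\ge0\}$ is invariant. By the monotonicity just noted, it suffices to check its faces. Recall that $\sigma(1)<0.77$ and $0.46<\sigma(1/2)<0.47$. On the face $v_0=0.9/\sqrt m$, for large $m$,
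\[
-\sqrt m\,\partial_{v_0}L_S\le\tfrac13\cdot0.9\cdot(0.77-0.89)+\tfrac23\cdot\tfrac12\cdot(0.47-0.44)<0 .
\]
Throughout the region, the residual $y-f_\W(x)$ at $x=\frac12e_0+\delta e_j$ is at least $\vartheta-\delta v_j$, where $\vartheta=0.01/\sqrt m$. So $-\partial_{v_j}L_S\ge0$ on the face $v_j=0$.

Fix $j$. With probability at least $1/8-o(1)$, the event above holds, the input $\frac12e_0+\delta e_j$ occurs exactly once, and $e_j$ does not occur. Then $v_j$ increases by at least $0.2\eta\delta\vartheta/n$ per step while $v_j\le\vartheta/(2\delta)$. By monotonicity, it stays at or above this level after reaching it. At time $T$, therefore,
\[
v_j\ge\min\Big\{\frac\vartheta{2\delta},\frac{0.2\tau\delta\vartheta}n\Big\}\ge c\sqrt{\frac\tau{nm}} .
\]
The label at $e_j$ is $0$ and the prediction is at least $0.4v_j$. Summing over $j$ gives $\mathcal R\ge c\tau/(nm)$.\qed

\end{document}
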